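# A SHORT PROOF OF THE TAYLOR PROPERTY FOR AN ELLIPTIC CONTROL FUNCTIONAL IN ORLICZ–SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be the solution of a uniquely solvable linear elliptic Dirichlet problem with right-hand side $f$ in a smooth bounded domain $\Omega\subset\mathbf R^n$. Let $M$ be an N-function dominating $t^p$ at infinity for some $p>n$. Lahrech and Addou showed that $G(f)=\int_\Omega v(x,u,f)\,dx$ is a Taylor mapping of first and second order on $W_0^1L_M^*(\Omega)$ for the topology of the Orlicz norm. They assume that $v$ and its first two derivatives in $(u,f)$ grow at most like $M$, and that $v$ and its mixed derivatives are continuous.

We obtain both orders at once by integrating one pointwise inequality. No subsequence is extracted, and no continuity in $x$ or of second derivatives is needed.

We also derive the associated sufficient conditions for a strict local minimum, for nonnegative quadratic penalties and a positive coercivity constant. We observe that their coercivity hypothesis can hold only when $n=1$.

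*AMS Subject Classification:* 49K27

## 1. Preliminaries

**1.1. Orlicz spaces.** Throughout, $\Omega\subset\mathbf R^n$ is a smooth bounded domain and $M$ is an N-function (see [7]). In particular, $M$ is even and convex, $M(0)=0$, and $M$ is positive and increasing on $(0,\infty)$. We assume that

$$t^p\le M(t)\quad\text{for } t\ge t_0,\qquad\text{where } p>n,\ t_0>0.$$

The Orlicz space $L_M^*(\Omega)$ carries the Luxemburg norm $\|z\|_{(M)}=\inf\{t>0:\int_\Omega M(z/t)\,dx\le1\}$ and the Orlicz norm $\|z\|_M$. They satisfy $\|z\|_{(M)}\le\|z\|_M\le2\|z\|_{(M)}$.

We need two elementary facts. First,

$$L^\infty(\Omega)\hookrightarrow L_M^*(\Omega)\hookrightarrow L^p(\Omega), \tag{1.1}$$

because $|\Omega|<\infty$ and $|t|^p\le t_0^p+M(t)$. Second,

$$\int_\Omega M(z)\,dx\le\|z\|_M\qquad\text{if } \|z\|_M\le1, \tag{1.2}$$

because convexity gives $M(z)\le tM(z/t)$ for $t=\|z\|_{(M)}\in(0,1]$.

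**1.2. The space of controls.** The space $W^1L_M^*(\Omega)$ consists of the functions that belong to $L_M^*(\Omega)$ together with their first derivatives. Its norm is

$$\|h\|=\Big(\sum_{|\alpha|\le1}\|D^\alpha h\|_{(M)}^2\Big)^{1/2}.$$

We write $X=W_0^1L_M^*(\Omega)$ for the weak-$*$ closure of $C_0^\infty(\Omega)$ in this space. The controls range over an arbitrary subset $F\subset X$, and $\tau_M$ is the topology of the weaker norm $\|\cdot\|_M$.

**1.3. The control problem.** Let $A$ be a linear uniformly elliptic operator of second order with coefficients smooth on $\overline\Omega$. As in [8], the problem

$$Au=f,\qquad u|_{\partial\Omega}=0$$

is taken to have a unique solution $u=Rf\in W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$ for each $f\in L^p(\Omega)$. We use the Agmon–Douglis–Nirenberg estimate [2] and Morrey's inequality for $p>n$:

$$\|Rf\|_{W^{2,p}}\le c\|f\|_{L^p},\qquad \|z\|_\infty\le c\|z\|_{W^{1,p}}. \tag{1.3}$$

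Given integrands $v_0,\dots,v_s$, where $s=s_1+s_2$, put

$$J_k(f)=\int_\Omega v_k(x,Rf,f)\,dx+c_k\|f\|_{W^{1,2}}^2,\qquad c_k=0\ \text{ for } k>s_1.$$

The problem is

$$J_0(f)\to\min,\qquad f\in F,\qquad J_k(f)\le0\ \ (1\le k\le s_1),\qquad J_k(f)=0\ \ (s_1<k\le s). \tag{1.4}$$

We allow $s_1=0$ and $s_2=0$, so (1.4) covers the three problems of [8].

**1.4. Taylor mappings.** The following notions are due to Sukhinin [11]. Let $J$ be a real functional, and let symmetric $i$-linear forms $J^{(i)}(f)$, $1\le i\le j$, be given on $X$. Put

$$r_j(h)=J(f+h)-J(f)-\sum_{i=1}^j\frac1{i!}J^{(i)}(f)(h,\dots,h).$$

Then $J$ is a *$(\tau_M,\|\cdot\|)$-Taylor mapping of order $j$* at $f\in F$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$|r_j(h)|\le\varepsilon\|h\|^j\qquad\text{whenever } f+h\in F,\ \|h\|_M<\delta.$$

It is *lower semi-Taylor* if the same holds with the one-sided bound $r_j(h)\ge-\varepsilon\|h\|^j$. The increment is small only in the Orlicz norm: both $\|h\|$ and $\|h\|_\infty$ may be large.

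For $h\in X$ and $\xi=(\xi_1,\xi_2)\in\mathbf R^2$, set

$$Th=(Rh,h),\qquad \Phi(\xi)=M(2\xi_1)+M(2\xi_2).$$

The next lemma collects the embeddings above. Its first inequality also appears in [8, Lemma 1.3].

**Lemma 1.1.** *There is $C>0$ such that, for all $h\in X$,*

$$\|Th\|_\infty\le C\|h\|,\qquad\text{and}\qquad \int_\Omega\Phi(Th)\,dx\le C\|h\|_M\ \ \text{ if } \|h\|_M\le 1/C.$$

*Proof.* By (1.1) and (1.3), up to constants independent of $h$,

$$\|h\|_\infty\lesssim\|h\|_{W^{1,p}}\lesssim\|h\|,\qquad \|Rh\|_M\lesssim\|Rh\|_\infty\lesssim\|h\|_{L^p}\lesssim\|h\|_M\lesssim\|h\|.$$

For large $C$ this gives the first inequality, and also $\|2Rh\|_M+\|2h\|_M\le C\|h\|_M$. Now apply (1.2) to $2Rh$ and $2h$. ∎

## 2. The Taylor property and sufficient conditions of local minimum

Theorem 2.1 below is the main theorem of Lahrech and Addou [8, Theorem 2.1], without its continuity assumptions. The same authors treat the Laplacian in [1] and ordinary Sobolev spaces in [9].

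The proof in [8] argues by contradiction, separately for each order. It rests on a lemma that extracts dominated subsequences in $L_M^*(\Omega)$, and it splits the two remainders into five terms, each with its own majorant. Passing to subsequences is also the usual method for superposition operators (see [4, §2.3]).

Here we bound the remainder of the integrand before any increment $h$ is chosen, so that neither the lemma nor the splitting is needed. The device has classical origins. The function $g_k$ below is an envelope of Pasch–Hausdorff type [10, Chapter 9]. Bounding a function by a small term plus a large multiple of a gauge is Korovkin's argument [6]. Subtracting a multiple of the gauge to obtain an integrable majorant is familiar from Brezis and Lieb [3].

**Theorem 2.1.** *Let $\Omega$, $M$, $A$ be as in Section 1. Let $v:\Omega\times\mathbf R^2\to\mathbf R$ be measurable in $x$ and, for almost every $x$, twice differentiable in $(u,f)$, with*

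$$\begin{aligned}|v|+|v_u|+|v_f|&\le a\big(M(u)+M(f)\big)+b(x),\\ |v_{uu}|+2|v_{uf}|+|v_{ff}|&\le a\big(M(u)+M(f)\big)+b(x),\end{aligned}$$

*where $a\ge0$ and $b\in L^1(\Omega)$. Then $G(f)=\int_\Omega v(x,Rf,f)\,dx$ is finite on $X$ and is a $(\tau_M,\|\cdot\|)$-Taylor mapping of first and second order at every $f\in F$. Its derivatives are the forms*

$$G^{(1)}(f)h=\int_\Omega Dv(x,Tf)\,Th\,dx,\qquad G^{(2)}(f)(h_1,h_2)=\int_\Omega D^2v(x,Tf)(Th_1,Th_2)\,dx, \tag{2.1}$$

*where $D$ denotes differentiation in $(u,f)$. Both are bounded on $(X,\|\cdot\|)$.*

*Proof.* Fix $f\in X$ and $j\in\{1,2\}$, and discard a null set of $x$. The function $w=Tf$ is bounded, so $B=b+a\Phi(w)$ is integrable. Since $M(t+t')\le M(2t)+M(2t')$, the growth conditions give

$$|D^iv(x,w(x)+\theta\xi)|\le B(x)+a\Phi(\xi)\qquad(i=0,1,2,\ \ 0\le\theta\le1,\ \ \xi\in\mathbf R^2), \tag{2.2}$$

where $|\cdot|$ is the Euclidean operator norm. Taking $\xi=0$ and using Lemma 1.1, we see that $G(f)$ is finite and the forms (2.1) are bounded.

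Put $q(x,0)=0$ and, for $\xi\ne0$,

$$q(x,\xi)=|\xi|^{-j}\,\Big|v(x,w(x)+\xi)-\sum_{i=0}^j\frac1{i!}D^iv(x,w(x))\,\xi^i\Big|.$$

By Peano's form of Taylor's formula, $q(x,\cdot)$ is continuous at $0$, and hence on $\mathbf R^2$. By Lagrange's form, the remainder between the bars equals $\frac1{j!}[D^jv(x,w+\theta\xi)-D^jv(x,w)]\xi^j$ for some $\theta\in(0,1)$. Neither form requires $D^jv$ to be continuous. Thus (2.2) yields

$$q(x,\xi)\le2B(x)+a\Phi(\xi). \tag{2.3}$$

For integers $k\ge a$ define

$$g_k(x)=\sup_{\xi\in\mathbf R^2}\big[q(x,\xi)-k\Phi(\xi)\big].$$

The supremum may be taken over rational $\xi$, so $g_k$ is measurable. The choice $\xi=0$ and (2.3) show that $0\le g_k\le2B$.

Moreover, $g_k(x)\to0$ for each $x$. Indeed, given $\eta>0$, choose $\delta>0$ such that $q(x,\xi)\le\eta$ for $|\xi|\le\delta$. For $|\xi|>\delta$ the bracket is at most $2B(x)-(k-a)M(\delta)$, which is negative for large $k$. For such $k$ we have $g_k(x)\le\eta$. By dominated convergence, $\int_\Omega g_k\,dx\to0$.

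Now integrate the inequality $q(x,\xi)\le g_k(x)+k\Phi(\xi)$ at $\xi=Th(x)$. For $\|h\|_M\le1/C$, Lemma 1.1 gives

$$|r_j(h)|\le\|Th\|_\infty^j\int_\Omega q(x,Th(x))\,dx\le C^j\Big(\int_\Omega g_k\,dx+kC\|h\|_M\Big)\|h\|^j.$$

Given $\varepsilon>0$, fix $k$ with $C^j\int_\Omega g_k\,dx\le\varepsilon/2$. Then $|r_j(h)|\le\varepsilon\|h\|^j$ as soon as $\|h\|_M$ is small enough. ∎

**Remark 1.** The hypotheses of [8, Theorem 2.1] imply ours, with $b=|b_5|+|b_6|$ in the notation used there. This remains true if "second derivative" in [8] means only that the second partial derivatives exist. The mixed ones are assumed continuous there, so the mean value theorem gives

$$v_u(x,y+\xi)-v_u(x,y)=\xi_2\,\partial_fv_u(x,y_1+\xi_1,y_2+\theta\xi_2)+\xi_1v_{uu}(x,y)+o(|\xi_1|),$$

and $v_u(x,\cdot)$ is differentiable. The same holds for $v_f(x,\cdot)$. Hence $v(x,\cdot)$ is twice differentiable.

We turn to problem (1.4). Theorems 2.2–2.4 of [8] are deduced there from abstract results of [11]. The normalization argument of finite-dimensional programming (see [5]) treats the three cases together, with no surjectivity assumption on the constraints.

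We state explicitly two conditions on the penalties that [8] leaves unspecified. We also require $\gamma>0$ where [8, Theorem 2.3] prints $\gamma\ge0$; see Remark 2.

**Theorem 2.2.** *Let $v_0,\dots,v_s$ satisfy the hypotheses of Theorem 2.1, and let all $c_k\ge0$. If some $c_k\neq0$, assume that $X\hookrightarrow W^{1,2}(\Omega)$, which is automatic for $p\ge2$. Let $J_k^{(i)}$ be the form (2.1) for $v_k$ plus the $i$-th derivative of $c_k\|\cdot\|^2_{W^{1,2}}$.*

*(a) At each point of $F$, every $J_k$ is Taylor of second order and lower semi-Taylor of first order. For $k>s_1$ it is also Taylor of first order.*

*(b) Let $\widehat f\in F$ satisfy $J_k(\widehat f)=0$ for $1\le k\le s$. Let $\mathcal L=\sum_{k=0}^s\lambda_kJ_k$ with real multipliers, where $\lambda_0=1$ and $\lambda_1,\dots,\lambda_{s_1}>0$. Suppose that $\mathcal L^{(1)}(\widehat f)=0$ and that, for some $\gamma>0$,*

$$\mathcal L^{(2)}(\widehat f)(h,h)\ge2\gamma\|h\|^2\quad\text{on } L=\{h\in X: J_k^{(1)}(\widehat f)h=0,\ 1\le k\le s\}. \tag{2.4}$$

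*Then $\widehat f$ is a strict $\tau_M$-local minimum point of (1.4).*

*Proof.* The penalty adds $c_k\|h\|_{W^{1,2}}^2\ge0$ to $r_1(h)$ and nothing to $r_2(h)$. So (a) follows from Theorem 2.1.

If (b) fails, there are admissible controls $\widehat f+h_m$ with $h_m\ne0$, $\|h_m\|_M\to0$ and $J_0(\widehat f+h_m)\le J_0(\widehat f)$. The increment $J_k(\widehat f+h_m)-J_k(\widehat f)$ is then nonpositive for $k\le s_1$ and zero for $k>s_1$. Put $e_m=h_m/\|h_m\|$ and $\ell_k=J_k^{(1)}(\widehat f)$. By (a),

$$\limsup_{m\to\infty}\ell_k(e_m)\le0\quad(0\le k\le s_1),\qquad \ell_k(e_m)\to0\quad(k>s_1).$$

Since $\sum_k\lambda_k\ell_k=0$ and $\lambda_0,\dots,\lambda_{s_1}>0$, it follows that $\ell_k(e_m)\to0$ for all $k$.

The map $(\ell_1,\dots,\ell_s)$ is injective on the finite-dimensional space $X/L$, so $\operatorname{dist}(e_m,L)\to0$. As $\mathcal L^{(2)}(\widehat f)$ is bounded, (2.4) and (a) give

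$$0\ge\frac{\mathcal L(\widehat f+h_m)-\mathcal L(\widehat f)}{\|h_m\|^2}=\tfrac12\mathcal L^{(2)}(\widehat f)(e_m,e_m)+o(1)\ge\gamma+o(1),$$

a contradiction. ∎

**Remark 2.** Two comments concern hypothesis (2.4), which is taken from [8]. Neither affects Theorem 2.1.

First, $\gamma=0$ is not enough. Take $F=X$, $s_1=s_2=1$, all $c_k=0$, $v_0=-f$, $v_1=v_2=f$, $\lambda_1=1$ and $\lambda_2=0$. Then $\mathcal L\equiv0$, and $J_0$ vanishes on the whole admissible set $\{\int_\Omega f\,dx=0\}$. So $\widehat f=0$ is not a strict minimum point.

Second, (2.4) with $\gamma>0$ forces $n=1$. Let $n\ge2$, and fix distinct points $x_0,\dots,x_s\in\Omega$ and a nonzero $\varphi\in C_0^\infty(\mathbf R^n)$. For small $\delta$ the $s+1$ functions $\varphi((x-x_i)/\delta)$ have disjoint supports in $\Omega$. Some linear combination $h_\delta$ of them, whose largest coefficient has modulus $1$, lies in $L$. As $\delta\to0$, the norms $\|Th_\delta\|_\infty$ and $\|h_\delta\|_{W^{1,2}}$ stay bounded, and hence so does $\mathcal L^{(2)}(\widehat f)(h_\delta,h_\delta)$. However,

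$$\|h_\delta\|\gtrsim\|\nabla h_\delta\|_{L^p}\gtrsim\delta^{n/p-1}\to\infty.$$

For $n=1$ the hypothesis can hold, for example with $M(t)=t^2$, $s=0$, $v_0=0$, $c_0=1$ and $\widehat f=0$.
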